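# The Communication Cost of Monitoring Subgraph Queries on Low-Memory Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a cluster must communicate in order to list the changes to the output of a fixed join query as its input changes. The input has at most $N$ tuples, and there are $w$ workers, with $\mathrm{polylog}\,N\le w\le\sqrt N$. When each worker has $\tilde O(N/w)$ memory, we determine the worst-case total communication, up to polylogarithmic factors, for every connected subgraph query, with or without deletions. For insertions that arrive one at a time it is $N^2w^{\rho^*-2}$, where $\rho^*$ is the fractional edge cover number. The only exceptions with at least three vertices are the odd cycles and five small patterns, which we also settle. Outside these exceptions, monitoring costs a factor $N/w$ more than static evaluation, and a factor $(N/w)^{\rho^*-2}$ less than the AGM bound.

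For arbitrary joins under insertions and deletions, with the same memory, we prove a dichotomy: the amortized communication per update is either $\tilde O(w)$ or $\tilde\Omega(N)$. For cliques on at least four vertices under insertions, we determine how batching and additional memory reduce the cost, apart from polylogarithmic gaps at two memory thresholds. The lower bounds are unconditional and apply to randomized algorithms that send arbitrarily encoded point-to-point messages.

## 1. Introduction

A system that *monitors* a subgraph query receives a stream of edge updates and reports the matches that each update creates or destroys. On graphs too large for one machine, such a system must divide the graph among its workers. The workers must then communicate to bring the edges of each match together.

Ammar, McSherry, Salihoglu and Joglekar [1] showed how to do this with total memory linear in the graph. Under insertions, their communication is bounded by the largest possible output. This paper asks how much of that communication is necessary.

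### 1.1 Joins and Optimal Communication

We treat a subgraph query as a join with one attribute for each vertex and one atom for each edge. On $N$ tuples, a join has at most $N^{\rho^*}$ matches. This is the AGM bound [4], and it is tight.

The AGM bound is the right target for computation, since every match has to be produced. It need not be the right target for communication, since a worker can produce many matches from few tuples. We therefore compare an algorithm with the best algorithm that has the same workers and the same memory.

### 1.2 Existing Approaches

#### 1.2.1 Vertex-at-a-time Dataflows

Delta-BiGJoin [1] extends each inserted edge one attribute at a time, routing partial matches among the workers. It uses linear memory and $O(N^{\rho^*})$ communication over $N$ insertions. Its analysis does not cover deletions.

#### 1.2.2 Replicating the Input

The Shares algorithm [3, 5] assigns a region of the output space to each worker and sends every tuple to all regions that may need it. Its communication is linear in $N$ for fixed $w$, and it adapts naturally to updates. However, its total memory generally exceeds the input size by a polynomial in $w$.

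#### 1.2.3 Static Low-memory Algorithms

On static graphs, the advantages of both approaches can be combined. With $\tilde O(N/w)$ memory per worker, the optimal communication is $\tilde\Theta(Nw^{\rho^*-1})$ [9, 18, 19].

In the serial setting, a sequence of insertions can be processed within the same AGM and fractional hypertree width bounds as a static input [1, 2]. It is natural to hope that the static communication bound carries over as well. We show that it fails for every connected pattern with at least three vertices.

### 1.3 Approach and Contributions

Our algorithms choose which relations to move when an update arrives and which to arrange in advance. Our lower bounds find short intervals of updates whose matches cannot be produced from what the workers already hold.

All results concern explicit listing, fixed queries and $\mathrm{polylog}\,N\le w\le\sqrt N$. We measure total communication and do not optimize rounds. *Linear memory* means $\tilde O(N/w)$ words per worker.

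1. **Subgraph queries (Theorem 4.3).** With linear memory and one update at a time, we give matching bounds for every connected pattern and any polynomial number of deletions. Table 1 shows the insertion-only costs. For its last row, our algorithm also has worst-case optimal computation, up to polylogarithmic factors.

2. **General joins (Theorem 4.2).** We define the class of *nested* queries. With linear memory, these can be monitored with $\tilde O(w)$ amortized communication per insertion or deletion. Every other query needs $\tilde\Omega(N)$, which is nearly the cost of redistributing the whole input after every update.

3. **Batching and memory (Theorem 4.4).** For $k$-cliques with $k\ge4$ under insertions, we give the tradeoff among communication, memory and the number of batches. For a fixed memory per worker, adding workers helps only at two thresholds. The second is the memory used by Shares.

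| Connected pattern with $m\ge3$ vertices | Cost $\Phi$ of $N$ insertions |
|---|---|
| path with two edges, triangle | $Nw$ |
| path with three edges | $N^{3/2}$ |
| 4-cycle, 4-cycle with a chord, 4-clique | $N^{3/2}\sqrt w$ |
| odd cycle with $m\ge5$ | $N^2w^{(m-5)/2}$ |
| every other pattern | $N^2w^{\rho^*-2}$ |

*Table 1: Optimal communication with linear memory, up to polylogarithmic factors.*

For example, the guarantee of [1] for the 4-clique is $N^2$, and the optimum is $N^{3/2}\sqrt w$. For the 5-clique the two bounds are $N^{5/2}$ and $N^2\sqrt w$.

## 2. Preliminaries

### 2.1 Notation

A query $Q$ is a natural join of $n$ atoms over $m$ attributes. We identify an atom $e$ with its set of attributes and write $R_e$ for its relation. A *match* is an output tuple. A set of input tuples *contains* a match if it includes the match's projection on every atom.

A *pattern* is a query whose atoms are the edges of a connected simple graph with $m\ge3$. Edge directions play no role.

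We treat the relations as separate, and values of different attributes as distinct. The results also hold when atoms share a table, as they do in a graph. For upper bounds, apply each update to the copies of the table in turn. For lower bounds, take the union of our relations, whose attribute domains are disjoint. Every match that we count must still be reported.

The *degree* $d_\alpha$ of a value $\alpha$ is the number of tuples that contain it. For a binary atom $e$ in an input of size $N$,
$$\sum_{(\alpha,\beta)\in R_e}d_\alpha d_\beta\le N^2,\qquad \sum_{(\alpha,\beta)\in R_e}\sqrt{d_\alpha d_\beta}\le N^{3/2}. \tag{1}$$
The first sum is at most $(\sum d_\alpha)(\sum d_\beta)$. The second bound follows by Cauchy–Schwarz.

### 2.2 Covers, Packings and Generic Join

A *cover* gives the atoms nonnegative weights $\omega_e$ that total at least 1 at each attribute. A *packing* gives the attributes nonnegative weights $\pi_x$ that total at most 1 in each atom. By duality, the minimum cover and the maximum packing have the same weight $\rho^*$. We use two known facts.

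- For every cover, the number of matches is at most $\prod_e|R_e|^{\omega_e}$ [4]. Generic Join lists them in time $\tilde O$ of this bound plus the input size [22]. By duality, the best such bound is the maximum of $\prod_xs_x$ subject to $s_x\ge1$ and $\prod_{x\in e}s_x\le|R_e|$.
- Every pattern has a minimum cover supported on vertex-disjoint stars, with edge weights 1, and odd cycles, with edge weights $1/2$ [21].

Let $Q/e$ be obtained by dropping the atom $e$ and erasing its attributes from the other atoms. Put $\delta=\max_e\rho^*(Q/e)$. For a pattern, $\rho^*\ge m/2$ and $\delta\ge\max\{1,(m-2)/2\}$.

### 2.3 The Cluster Model

There are $w$ workers, which exchange point-to-point messages in synchronous rounds. A word has $O(\log N)$ bits, and each message has at least one word. In each round, a worker's state and incoming messages must fit in $S$ words. Local computation is unrestricted, and the workers share random bits.

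A *workload* is a sequence of $N^{O(1)}$ insertions and deletions, fixed independently of these bits. It starts from empty relations and never has more than $N$ tuples present. The algorithm knows $N$.

Updates are delivered as messages, one at a time unless we speak of batches. A batch is spread evenly over the workers. Each update or batch is allotted the same number $N^{O(1)}$ of rounds.

A run is *correct* if, during the rounds of each update or batch, every match that it creates or destroys is emitted by some worker, and nothing else is emitted. Emitted matches occupy no memory and cannot be read back. An algorithm must be correct with probability at least $2/3$ on every workload. Its *cost* is the expected total number of words received.

Throughout, we assume
$$L=N/p,\qquad S=L\log^cN,\qquad \log^{c'}N\le p\le w\le\sqrt N. \tag{2}$$
Here $c$ is any sufficiently large constant, and $c'$ is sufficiently large in terms of $c$ and $Q$. Linear memory is the case $p=w$. Note that $w\le L$.

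We write $a\ll b$ for $a\le b/\log^{c'}N$. Tildes hide polylogarithmic factors, and we omit immaterial rounding. Our algorithms fail with probability at most $N^{-C}$ for any desired constant $C$. They abort if a stated size bound is exceeded.

### 2.4 Storage

Since $p\le L$, we can sort $O(N)$ records over $p$ workers at cost $\tilde O(N)$ [11]. Within the same cost we can tell every worker the range boundaries.

We keep each relation sorted in every attribute order, cut into ranges of $L$ tuples. An update goes to the owners of its ranges. After each *epoch* of $L$ updates we sort again. The amortized cost is $\tilde O(p)$ per update. Looking up a tuple costs $O(1)$, computing a degree costs $O(p)$, and reading $\ell$ consecutive tuples costs $O(p+\ell)$.

## 3. Algorithms

We begin with a static primitive and derive from it an algorithm for all patterns. We then describe the cases in which arranging data in advance does better. Proofs are in the appendices.

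### 3.1 The Fetch Primitive

Fetch takes a graph on some attributes, possibly with isolated vertices. Each edge has a relation, and each attribute $x$ has a nonempty *candidate set* $X_x$ of at most $N$ values. The total size is $O(N)$. Fetch lists the matches whose values are all candidates.

- **Degree classes.** Discard tuples that have a non-candidate value. Group the candidates of each attribute by $\lfloor\log(1+\text{degree})\rfloor$. Treat each choice of one class per attribute separately, and let $\nu_x$ be the size of the class of $x$.

- **Shares.** Call $x$ *small* if $\nu_x\le\sqrt p$ and *large* otherwise. Give each attribute a share $q_x$.
  - A small attribute has $q_x=\nu_x$, with one part for each value.
  - A large attribute with a large neighbor is *hashed* into $q_x=\sqrt p$ parts.
  - Any other large attribute is *lone*. Let $y$ be its neighbor with the largest $\nu_y$, and put $q_x=\max\{1,\min\{\nu_x/L,\,p/\nu_y\}\}$. For each value of $y$, cut its list of adjacent $x$-values into $q_x$ equal parts. If $x$ has no neighbor, cut its whole class and take $\nu_y=1$.

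- **Cells.** A cell chooses one part for each attribute. A worker loads the cell's tuples between hashed attributes and its parts of the lone lists. Every remaining atom has a small endpoint, whose value the cell fixes. The worker looks up the tuples of these atoms for the values it has loaded, and runs Generic Join.

Let $\varphi(s)=\max\{\min\{s,\sqrt p\},\,s/L\}$. Define
$$\Pi=\max\Big\{\prod_xq_x:\ 1\le q_x\le\varphi(|X_x|),\ \ q_xq_y\le p\text{ on edges}\Big\},$$
$$\Gamma=\max\Big\{\prod_xt_x:\ 1\le t_x\le|X_x|,\ \ t_xt_y\le N\text{ on edges}\Big\}.$$

**Lemma 3.1.** *Fetch uses $\tilde O(L)$ memory on each of $p$ workers. Its cost is $\tilde O(N+L\Pi)$, and its total computation is $\tilde O(N+L\Pi+\Gamma)$.*

On a whole pattern, $\Pi\le p^{\rho^*}$, which recovers the known static bound. We will need the finer dependence on the sizes $|X_x|$.

### 3.2 General Patterns: Delta-Fetch

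Consider an update $(\alpha,\beta)$ to the atom $e=uv$. For each other attribute $x$, let $X_x$ consist of its values that satisfy the atoms joining $x$ to $u=\alpha$ and $v=\beta$. If all these sets are nonempty, Delta-Fetch runs Fetch on the pattern with $u$ and $v$ removed.

Here and below, we list the matches after applying an insertion and before applying a deletion.

**Lemma 3.2.** *For every pattern, Delta-Fetch handles any update at cost $\tilde O(Np^{\delta-1})$. If $\rho^*\ge2$, it handles an entire insertion-only workload at cost $\tilde O(N^2p^{\rho^*-2})$, with total computation $\tilde O(N^{\rho^*})$.*

### 3.3 Nested Joins: Delta-Probe

In this subsection atoms may have any arity. An atom is *maximal* if no other atom strictly contains it. A query is *nested at $e$* if the sets $f\setminus e$, over all maximal atoms $f$, form a chain under inclusion. It is *nested* if it is nested at every atom.

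Examples include all two-atom joins, the triangle and the other Loomis–Whitney joins, and $R(x)\bowtie R'(x,y)\bowtie R''(y)$.

Delta-Probe takes $p=w$ and works as follows.

- **Log.** Every update is broadcast. Each worker keeps the updates of the current epoch.

- **Filters.** Each non-maximal atom is attached to a maximal atom that contains it. A tuple of a maximal atom is *live* if it is present and so are its projections on the attached atoms. Stored and broadcast tuples carry one presence bit for each such projection.

- **Layout for $e$.** Order the attributes outside $e$ so that every $f\setminus e$ with $f$ maximal is a prefix. The *key* of a tuple of $R_f$ is its projection on $f\setminus e$, viewed as a string. Order strings lexicographically, with prefixes first. At the start of an epoch, sort the tuples of the maximal atoms by key. Take every $L$-th key as a splitter, giving $s_1\le\dots\le s_{w-1}$, padded with $\infty$ if necessary. Let $s_0$ be the empty string and $s_w=\infty$. Worker $i$ stores the tuples whose keys lie strictly between $s_{i-1}$ and $s_i$.

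- **Probe.** On an update $\tau$ to $R_e$, worker $i$ looks up the liveness of each tuple that is determined by $\tau$ and a prefix of $s_{i-1}$. It emits the matches that extend $\tau$ and whose remaining values form a string in $[s_{i-1},s_i)$.

**Lemma 3.3.** *If $Q$ is nested at $e$, Delta-Probe lists the matches of an update to $R_e$ at cost $O(w)$. It uses linear memory, and maintaining its layout costs $\tilde O(w)$ per update, amortized.*

### 3.4 Four-vertex Patterns and Odd Cycles

For the four-vertex exceptions in Table 1, we leave the relation opposite the updated edge in place and move only adjacency lists. We keep $O(\log w)$ layouts of that relation, each suited to a different ratio $d_\alpha/d_\beta$. For an odd cycle, we traverse the remaining path from the endpoint of smaller degree.

**Lemma 3.4.** *With linear memory, an insertion $(\alpha,\beta)$ can be handled at the following costs.*

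1. *For the path with three edges: $\tilde O(w+\sqrt{d_\alpha d_\beta}+d_\alpha d_\beta/L)$.*
2. *For the 4-cycle, the 4-cycle with a chord and the 4-clique: $\tilde O(w+\sqrt{w\,d_\alpha d_\beta}+d_\alpha d_\beta/L)$.*
3. *For the cycle of length $2j+1\ge5$: $\tilde O\big(Nw^{j-2}(1+\sqrt{d_\alpha d_\beta}/L)\big)$.*

*Maintaining the layouts costs $\tilde O(w)$ per insertion, amortized, and $\tilde O(N)$ per deletion.*

### 3.5 Cliques with Batches and More Memory: Delta-Grid

We now allow $w>p$ and consider insertions only. A value becomes *heavy* when its degree reaches $L\sqrt p$, and is *light* until then. There are $O(\sqrt p)$ heavy values, and each is announced to all workers. The *label* of a light value is its hash in $[\sqrt p]$. A heavy value is its own label.

A *grid* on $r\ge2$ attributes of a clique has two kinds of cells.

- There is a *main cell* for each choice of one label per attribute that includes at least two hash labels. It stores the tuples between light values that carry its labels. It also stores the tuples that join its heavy values to one another, or to a value in one of those light tuples.
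- There are $p$ *side cells*. A second hash assigns each light value to one of them, along with its tuples to heavy values. Every side cell also stores all tuples between heavy values.

For the $k$-clique, Delta-Grid maintains a grid on all $k$ attributes if there are enough workers. With fewer workers it maintains grids on $k-2$ attributes. With fewer still, it rebuilds their cells as needed. Let $C_0=Lp^{k/2}$ denote the static bound.

**Lemma 3.5.** *For $k\ge4$ and insertion-only workloads with at most $z$ batches, Delta-Grid has cost*

1. *$\tilde O(C_0)$ if $w\ge p^{k/2}$;*
2. *$\tilde O(C_0\sqrt L)$ if $w\ge p^{k/2-1}$;*
3. *$\tilde O\big(C_0(z/p+\sqrt L)\big)$ for any $w\ge p$.*

## 4. Optimality

### 4.1 Hard Windows

Let $\lambda=c_1S\log N=\tilde O(L)$ for a sufficiently large constant $c_1$.

A *script* is a fixed workload, and a *window* is an interval of its updates or batches. A window is *$K$-hard* if the script creates a nonempty set $J$ of matches during it, such that any set of at most $\lambda$ tuples contains at most $|J|/K$ of them.

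**Lemma 4.1.** *Suppose that a script has $t$ disjoint $K$-hard windows, with $K\ge4w$. Then every algorithm has cost $\Omega(tKS)$ on some workload obtained from the script by omitting all updates of certain tuples.*

We say *hard* for $4w$-hard. Since $wS\ge N$, each hard window costs $\Omega(N)$. The lemma places no restriction on how data is stored or encoded.

### 4.2 A Dichotomy for General Joins

**Theorem 4.2.** *Let $Q$ be any join query, and assume (2) with linear memory.*

- *If $Q$ is nested, any workload of $T$ updates can be monitored at cost $\tilde O(Tw)$.*
- *Otherwise, for every $N\le T\le N^{O(1)}$, every algorithm has cost $\tilde\Omega(TN)$ on some workload of at most $T$ updates.*

For the lower bound, a violation of the chain condition supplies two attributes. We connect their values by a sparse expander. The other attributes are chosen so that the two relations on either side of the expander are too large to replicate along its edges.

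### 4.3 Subgraph Queries

**Theorem 4.3.** *Let $Q$ be a pattern, and assume (2) with linear memory. For workloads with at most $D\le N^{O(1)}$ deletions, the optimal worst-case cost is*
$$\tilde\Theta(\Phi+D\,\Psi).$$
*Here $\Phi$ is given by Table 1, $\Psi=w$ if $m=3$, and $\Psi=Nw^{\delta-1}$ if $m\ge4$.*

The proof also limits what batching can achieve. For a pattern in the last row of Table 1, insertions in $z\le N$ batches cost $\tilde\Omega(zNw^{\rho^*-2})$. Running Fetch from scratch after each batch costs $\tilde O(zNw^{\rho^*-1})$. In the worst case, incremental maintenance therefore saves at most a factor $\tilde O(w)$ over recomputation.

### 4.4 Batching and Memory

**Theorem 4.4.** *Assume (2). Consider the $k$-clique, $k\ge4$, under insertion-only workloads with at most $z$ batches, where $1\le z\le N$. The optimal worst-case cost is*
$$\begin{array}{ll}
\tilde\Theta\big(C_0\,(z/p+\min\{z,\sqrt L\})\big)&\text{if } w\ll p^{k/2-1},\\[2pt]
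\tilde\Theta\big(C_0\min\{z,\sqrt L\}\big)&\text{if } p^{k/2-1}\le w\ll p^{k/2},\\[2pt]
\tilde O(C_0)&\text{if } w\ge p^{k/2}.
\end{array}$$

For $z=N$, the overheads over the static bound are $L$, $\sqrt L$ and 1. The last condition says that $L\ge N/w^{2/k}$, which is the memory of Shares on skew-free inputs. Falling short of it by a large enough polylogarithmic factor multiplies the communication by $\tilde\Omega(\sqrt L)$.

## 5. Related Work

***Distributed join algorithms.*** Ketsman, Suciu and Tao [18] obtained near-optimal parallel load for binary relations, and Deng and Tao [9] treated subgraph enumeration in external memory. Fetch follows the division into heavy, light and isolated attributes in [18], combined with degree classes as in Joglekar and Ré [17]. Our cycle routine resembles the line-join algorithms of Hu and Yi [14]. Frisk, Fan and Koutris [10] give a recent upper bound for arbitrary arity. All these results concern static inputs.

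***Incremental view maintenance.*** Besides [1], the closest work is that of Abo Khamis, Kara, Olteanu and Suciu [2], who compare insertion-only and general workloads in the RAM model. Berkholz, Keppeler and Schweikardt [7] show that, under the OMv conjecture, constant update time and enumeration delay characterize the q-hierarchical queries among those without self-joins.

Nested queries are incomparable with that class. The triangle is nested but not q-hierarchical, and the star with three edges is q-hierarchical but not nested. Our chain condition is reminiscent of the tall-flat queries of Koutris and Suciu [20], which concern one-round static evaluation.

***Dynamic distributed algorithms.*** Dynamic versions of the massively parallel model have been studied for connectivity, spanning forests and matchings [16, 23]. Bonne and Censor-Hillel [8] study cliques when the changing graph is itself the communication network.

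***Communication lower bounds.*** Cutting an execution into segments of bounded input is due to Hong and Kung [12]. Irony, Toledo and Tiskin [15] applied it to distributed memory. Information-theoretic bounds on the matches that one machine can produce appear in [5, 19, 24], and Ben Basat et al. [6] combine such bounds with limited memory for static clique listing. Lemma 4.1 adapts these ideas to updates. Hu [13] used a sparse random relation to prove static lower bounds beyond those implied by the AGM bound, and our expander plays a related role.

## 6. Future Work

Three questions remain. The first is to attain these communication bounds with optimal rounds and balanced per-worker load. The second is to extend Theorem 4.4 to all patterns, and the insertion-only classification to higher arities. The third concerns counting, and factorized outputs whose pieces lie on different workers. Our lower bounds do not apply to these tasks, because they use the requirement that a single worker emit each match.

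## Appendix A. Proof of Lemma 3.1

We use a standard hashing fact. Suppose that a relation has $O(N)$ pairs and degrees $O(L\sqrt p)$. Hash its two columns independently into $\sqrt p$ buckets each. Then, with high probability, each pair of buckets receives $\tilde O(L)$ tuples.

To see this, hash the first column. By Chernoff bounds, each bucket receives $\tilde O(L\sqrt p)$ tuples, of which $\tilde O(L)$ have any given second value. Hashing the second column then gives sums of independent terms of size $\tilde O(L)$, with mean $\tilde O(L)$.

**Size of a cell.** There are $\tilde O(1)$ choices of classes, and each is prepared with $O(1)$ sorts. Fix one. Within a class, the numbers $1+\text{degree}$ agree up to a factor 2 and sum to $O(N)$. Hence the values of $x$ have degree $O(N/\nu_x)$.

For a hashed attribute this is $O(L\sqrt p)$, so the hashing fact applies. The list of a lone attribute has size $O(\min\{\nu_x,N/\nu_y\})$, so each of its parts has size $O(L)$. A cell thus loads $\tilde O(L)$ tuples and values, and makes $\tilde O(L)$ lookups. Every match lies in some cell.

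**Number of cells.** Small and hashed attributes have $q_x\le\min\{|X_x|,\sqrt p\}$. A lone attribute has $q_x\le\max\{1,|X_x|/L\}$. All its neighbors $y'$ are small and have $\nu_{y'}\le\nu_y$, so $q_xq_{y'}\le p$. The shares therefore satisfy the constraints defining $\Pi$. This proves the cost bound.

**Computation.** With high probability, a cell has $\tilde O(\nu_x/q_x)$ values of each attribute $x$. Regard these value sets as unary atoms. By Section 2.2, the cell takes time $\tilde O(L+\prod_xs_x)$, maximized over $1\le s_x\le\tilde O(\nu_x/q_x)$ with $s_xs_y\le\tilde O(L)$ on edges.

The numbers $t_x=q_xs_x$ satisfy the constraints defining $\Gamma$, up to polylogarithmic factors. Multiplying by the $O(\prod_xq_x)$ cells gives $\tilde O(L\Pi+\Gamma)$. ∎

## Appendix B. Proof of Lemma 3.2

Forming the candidate sets costs $\tilde O(N)$. Let $(q_x)$ attain $\Pi$. Since $\varphi(s)\le p$ for $s\le N$, the numbers $\log_pq_x$ form a packing of $Q/e$. Thus $\Pi\le p^\delta$, which proves the first claim.

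For the second claim, choose $1\le q_u\le p/\varphi(d_\alpha)$ and $1\le q_v\le p/\varphi(d_\beta)$ with
$$q_uq_v=\min\Big\{p,\ \frac{p^2}{\varphi(d_\alpha)\varphi(d_\beta)}\Big\}.$$
A neighbor $x\ne v$ of $u$ has $|X_x|\le d_\alpha$, so $q_uq_x\le p$. The same holds at $v$. Hence $\log_pq$ is now a packing of $Q$, and
$$\Pi\le p^{\rho^*-1}\max\{1,\ \varphi(d_\alpha)\varphi(d_\beta)/p\}.$$

If both values of $\varphi$ are at most $\sqrt p$, the maximum is 1. Otherwise one of them, say $\varphi(d_\alpha)$, equals $d_\alpha/L$, and the other is at most $d_\beta$. In either case,
$$\Pi\le p^{\rho^*-1}(1+d_\alpha d_\beta/N).$$

Similarly, extend an optimal $(t_x)$ by $1\le t_u\le N/d_\alpha$ and $1\le t_v\le N/d_\beta$, with product $\min\{N,N^2/(d_\alpha d_\beta)\}$. Then $\log_Nt$ is a packing of $Q$, so
$$\Gamma\le N^{\rho^*-1}(1+d_\alpha d_\beta/N).$$

Degrees only grow under insertions. By (1), the factors $1+d_\alpha d_\beta/N$ sum to $O(N)$. The total cost is therefore $\tilde O(N^2+NLp^{\rho^*-1})$, and the computation exceeds this by $\tilde O(N^{\rho^*})$. For $\rho^*\ge2$ these are the stated bounds. ∎

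## Appendix C. Proof of Lemma 3.3

At most $L$ tuples have keys strictly between consecutive splitters, and the log has at most $L$ entries. The memory is therefore linear.

Presence bits are computed by sorting at the start of an epoch, or by $O(1)$ lookups when a tuple is inserted. Later changes can be read from the log. Thus worker $i$ knows exactly which tuples with keys strictly between $s_{i-1}$ and $s_i$ are live.

An assignment is a match exactly when its projections on the maximal atoms are live. Consider an assignment that extends $\tau$ and whose remaining values form the string $\kappa\in[s_{i-1},s_i)$. The key of each of these projections is a prefix $\kappa'$ of $\kappa$.

If $\kappa'>s_{i-1}$, then $\kappa'$ lies strictly between the splitters. Otherwise $\kappa'\le s_{i-1}\le\kappa$, which forces $\kappa'$ to be a prefix of $s_{i-1}$. In that case the worker has looked the tuple up. Either way, it can decide whether the assignment is a match.

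Each worker makes $O(1)$ lookups. A broadcast costs $O(w)$, and rebuilding costs $\tilde O(N)$ once every $L$ updates. ∎

## Appendix D. Proof of Lemma 3.4

We rebuild all layouts after each epoch and after each deletion. Let the inserted tuple belong to $e=uv$. For the four-vertex patterns, call the other attributes $x,y$ and their candidate sets $X,Y$.

**The path with three edges.** The query is nested at each end edge, so Lemma 3.3 applies there. For the middle edge, the matches form $X\times Y$, where $X$ and $Y$ are stored adjacency lists. Suppose that $|X|\ge|Y|$. Then $X$ lies on $O(1+|X|/L)$ workers, and we stream $Y$ to each of them. The cost is $O(w+|Y|+|X||Y|/L)$.

**The chord of a 4-cycle.** The matches again form $X\times Y$. Both sets have size at most $d=\min\{d_\alpha,d_\beta\}$. They are found at cost $O(w+d)$ by reading the lists of the endpoint of smaller degree and making lookups. Cut them into blocks of at most $L$ values, and send each pair of blocks to a worker. This costs $O(d+d^2/L)$.

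**The remaining edges in part 2.** Each lies on a 4-cycle $u,v,y,x$. Thus $|X|\le d_\alpha$ and $|Y|\le d_\beta$, and these sets can be found at costs $O(w+d_\alpha)$ and $O(w+d_\beta)$. We keep layouts for both orientations, so we may assume that $d_\alpha\ge d_\beta$.

Suppose first that $d_\alpha>wd_\beta$. Then $|Y|\le L$. We compute only $Y$ and broadcast it, at cost $O(wd_\beta)=O(\sqrt{wd_\alpha d_\beta})$. Without the atoms that join $y$ to $u$ or $v$, the query is nested at $e$. We run Delta-Probe on that query, and each worker keeps the matches whose $y$-value is in $Y$.

Otherwise, choose a power of two $\sigma\le w$ within a factor 2 of $\sqrt{wd_\alpha/d_\beta}$. For every power of two $\sigma\le w$ we maintain the following layout of $R_{xy}$. Sort it by $(x,y)$ and cut it into $\sigma$ equal slabs. Sort each slab by $(y,x)$ and cut it into $\lfloor w/\sigma\rfloor$ equal pieces. Each piece has $O(L)$ tuples and its own worker. An inserted tuple goes to the piece whose ranges contain it.

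Send each value in $X$ to all pieces of every slab whose $x$-range contains it. Send each value in $Y$ to every piece whose $y$-range contains it. Consecutive ranges share at most one value, so the cost is
$$O\big((|X|+\sigma)\,w/\sigma+\sigma(|Y|+w/\sigma)\big)=O\big(w+\sqrt{wd_\alpha d_\beta}\big).$$
Workers mark their tuples as the values arrive. They emit a match for each tuple that is marked at both ends.

**Odd cycles.** Let $x_1,\dots,x_{2j-1}$ be the remaining path, with $x_1$ adjacent to the endpoint of smaller degree $d$. Restrict the last relation to the candidates of $x_{2j-1}$. Cut the candidates of $x_1$ into $\lceil d/L\rceil$ sets of size at most $L$. For each set, run the following procedure from level $i=1$.

At level $i$ we have a set $Y$ of $O(L)$ values of $x_{2i-1}$. Restrict the relation on $x_{2i-1}x_{2i}$ to $Y$. Each value $\gamma$ of $x_{2i}$ then has $O(L)$ restricted tuples. Cut the tuples of $\gamma$ in the relation on $x_{2i}x_{2i+1}$ into chunks of size $L$, with at most one shorter chunk. Attach to each chunk a copy of the restricted tuples of $\gamma$.

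Each resulting item has size $O(L)$. Their total size is $O(N)$, since a full chunk pays for its copy and each $\gamma$ has at most one further copy. Pack the items into $O(w)$ groups of size $O(L)$, and take the groups in turn. If $i<j-1$, recurse with the group's values of $x_{2i+1}$. If $i=j-1$, send the current group of every level to one worker, which joins them.

Every match is found along some branch. Each level keeps $O(N)$ records at a time. For each starting set there are $O(w^{j-2})$ calls, each of cost $\tilde O(N)$, and $O(w^{j-1})$ final joins, each of cost $O(L)$. Since $d\le\sqrt{d_\alpha d_\beta}$, the bound follows. ∎

## Appendix E. Proof of Lemma 3.5

A grid on $r$ attributes has $O(p^{r/2})$ cells. The tuples whose values are both light on arrival have degrees $O(L\sqrt p)$ among themselves. By the hashing fact of Appendix A, each main cell has size $\tilde O(L)$.

A light value has $O(\sqrt p)$ tuples to heavy values, and there are $O(p)$ tuples between heavy values. Since $p\le L$, a Chernoff bound gives size $\tilde O(L)$ for each side cell as well.

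An $r$-clique with at least two light values lies in the main cell given by its labels. Every other $r$-clique lies in a side cell.

**Maintenance.** Suppose that $w\ge p^{r/2}$, so that each worker holds $O(1)$ cells. When a value becomes heavy, we build its $O(p^{(r-1)/2})$ main cells and rebuild the side cells. Using sorting and lookups as in Fetch, this costs $\tilde O(N+Lp^{(r-1)/2})$.

After any such change, the inserted tuple is offered to the $O(p^{(r-2)/2})$ main cells that carry its labels. Each makes $O(1)$ lookups. The tuple also goes to one side cell if it has one heavy value, and to all side cells if it has two. For $r\le k$, the total cost is
$$\tilde O(Lp^{r/2}+N\sqrt p+p^2)=\tilde O(C_0).$$
The storage of Section 2.4 adds $\tilde O(Np)=\tilde O(C_0)$.

**Part 1.** Maintain a grid on all $k$ attributes, and process the insertions one at a time. Each new clique lies in a cell to which the new tuple was sent, and that cell emits it.

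**Part 2.** For each atom $e$, maintain a grid on the other $k-2$ attributes. On an insertion $(\alpha,\beta)$ into $R_e$, compute the candidate sets. Each has size at most $d=\min\{d_\alpha,d_\beta\}$.

Send each candidate to the main cells that carry its label. Also send it to its side cell, or to all side cells if it is heavy. Each cell emits, together with $(\alpha,\beta)$, the cliques all of whose values it has received.

An insertion costs $O(dp^{(k-3)/2}+p^{3/2})$. By (1) and $p\le L$, the total is
$$O(N^{3/2}p^{(k-3)/2}+Np^{3/2})=O(C_0\sqrt L).$$

**Part 3.** Insert the whole batch into storage. Cut it greedily into sub-batches, closing a sub-batch when its values of $d$ sum to at least $N$. By (1), there are $O(z+\sqrt N)$ sub-batches in all.

The candidate sets of a sub-batch occupy $O(N)$ records. Sort these by label and then by update, and likewise for the side cells. Build the cells of the grids of part 2 one at a time. To each, stream the records that part 2 would send it, in order of update.

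Building costs $\tilde O(Lp^{k/2-1})=\tilde O(C_0/p)$ per sub-batch. Streaming costs $O(C_0\sqrt L)$ in all. Since $\sqrt N/p\le\sqrt L$, the bound follows. ∎

## Appendix F. Proof of Lemma 4.1

Omit each tuple of the script, with all its updates, independently with probability $\varepsilon=1/(100n)$. Fix a window with its set $J$, and let $C$ be the communication during it.

A match in $J$ loses a tuple with probability at most $1/100$. By Markov's inequality, at least half of $J$ survives with probability at least $49/50$. Every surviving match is still created during the window.

Cut each worker's rounds in the window into *segments*, ending a segment as soon as it has received at least $S$ words. Each segment receives fewer than $2S$ words, and there are at most $w+C/S$ segments.

Describe a segment by its worker, its first and last rounds, its initial state, and its incoming messages with their senders and rounds. This takes $\ell=O(S\log N)$ bits. Once the algorithm's random bits are fixed, the description determines what the segment emits. This map from descriptions to outputs does not depend on which tuples were omitted.

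Call a description *rich* if its output uses more than $\lambda$ distinct tuples of the script. The probability that there is a rich description all of whose script tuples survive is at most
$$2^\ell(1-\varepsilon)^\lambda\le1/50,$$
by the choice of $c_1$. A correct run emits only matches made of surviving tuples. Hence, with probability at least $2/3-2/50>1/2$, the run is correct, half of $J$ survives, and no segment is rich.

In that event each segment emits at most $|J|/K$ members of $J$. Therefore $w+C/S\ge K/2$, and so $C\ge KS/4$.

The expected cost of each window is thus at least $KS/8$. Sum over the windows, and fix a choice of omissions that attains the expectation. ∎

## Appendix G. Proof of Theorem 4.2

The upper bound is Lemma 3.3, applied to every atom. The lower bounds here and below use a random partition.

**Lemma G.1.** *Let $\nu\le N$ and $1\le t\le\nu^2/\log^2N$. For large $N$, the set $[\nu]^2$ has a partition into $t$ parts $W$, each of size between $\nu^2/(2t)$ and $2\nu^2/t$, such that for all $A,B\subseteq[\nu]$,*
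$$|W\cap(A\times B)|\le 6|A||B|/t+10(|A|+|B|)\log N. \tag{3}$$

*Proof.* Assign the pairs to parts independently and uniformly. The size bounds fail with probability at most $t\,e^{-\Omega(\log^2N)}$.

A binomial variable reaches $r$ with probability at most $2^{-r}$ whenever $r$ is at least six times its mean. There are at most $(2\nu)^s$ pairs $(A,B)$ with $|A|+|B|=s$. So (3) fails with probability at most $t\sum_{s\ge1}(2N)^sN^{-10s}=o(1)$. ∎

From now on, $U$ is a sufficiently large power of $\log N$. In our estimates of hardness, the hidden factors do not depend on $U$. We choose $c'$ after $U$, so that $w$ exceeds every power of $U$ that we need.

**The instance.** Suppose that $Q$ is not nested at $e$. Then there are maximal atoms $f,g$ and attributes
$$x\in f\setminus(e\cup g),\qquad y\in g\setminus(e\cup f).$$
Let $h_1,\dots,h_k$ be the atoms that contain both $x$ and $y$. Possibly $k=0$. Put $\nu=N/(4nU^k)$, and let $W$ be one part from Lemma G.1 with $t=\nu/U$. Thus $\nu U/2\le|W|\le2\nu U$.

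For each $(\xi,\eta)\in W$ and $\gamma\in[U]^k$, define an assignment. It gives $x$ the value $\xi$ and $y$ the value $\eta$. It gives every other attribute $a$ the value $(\gamma_i:a\notin h_i)$. Let $J$ be the set of these assignments, and let each relation be the projection of $J$ on its atom.

No attribute of $h_i$ depends on $\gamma_i$, so $|R_{h_i}|\le|W|U^{k-1}\le2\nu U^k$. Every other atom misses $x$ or $y$, and so has at most $\nu U^k$ tuples. The total size is at most $N/2$. The atom $e$ misses both $x$ and $y$, so $|R_e|\le U^k$.

Each $h_i$ contains $y$, while $f$ is maximal and does not contain $y$. Hence $f$ has an attribute outside $h_i$, and the value of that attribute reveals $\gamma_i$. A tuple of $R_f$ therefore determines $(\xi,\gamma)$. Likewise, a tuple of $R_g$ determines $(\eta,\gamma)$. In particular, $|J|=|W|U^k=\Omega(NU)$.

**Hardness.** Take a set of at most $\lambda$ tuples. Let $A_\gamma$ be the values $\xi$ for which it includes the $f$-tuple of $(\xi,\gamma)$, and define $B_\gamma$ from $g$ in the same way. Then $\sum_\gamma(|A_\gamma|+|B_\gamma|)\le\lambda$. By (3), the number of members of $J$ that the set contains is at most
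$$\sum_\gamma|W\cap(A_\gamma\times B_\gamma)|\le6\lambda^2U/\nu+10\lambda\log N=O(\lambda\log N).$$
The last step uses $\lambda U\le\nu$.

Insert all relations other than $R_e$, and then insert $R_e$ as one window. This window is $\tilde\Omega(wU)$-hard, and so it is hard. Deleting and reinserting $R_e$ gives another hard window every $2U^k$ updates. We obtain $\tilde\Omega(T)$ hard windows within $T$ updates, and Lemma 4.1 completes the proof. ∎

## Appendix H. Proof of Theorem 4.3

### H.1 Upper Bounds

There are at most $N+2D$ updates. Patterns with $m=3$ are nested, so Lemma 3.3 gives the claim.

Let $m\ge4$. Delta-Fetch handles any update at cost $\tilde O(\Psi)$, and $\Psi\ge N$ also pays for rebuilding after a deletion. For patterns covered by Lemma 3.4, we compute $d_\alpha$ and $d_\beta$ at each insertion and use whichever procedure has the smaller bound.

If $D>N$, the total is $\tilde O(D\Psi)$. If $D\le N$, deletions and reinsertions cost $\tilde O(D\Psi)$, and at most $2N$ distinct tuples ever appear. We bound the cost of their first insertions using the degrees in this union.

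For the last row of Table 1, the summation in Appendix B gives $\tilde O(\Phi)$. For the other rows, sum Lemma 3.4 using (1), together with $N^2/L=Nw\le N^{3/2}$ and $L\ge\sqrt N$. This again gives $\tilde O(\Phi)$.

### H.2 Insertions: The Last Row with $\rho^*>2$

We first show that *a pattern other than an odd cycle has a minimum cover with an edge of weight 1.* Take the cover from Section 2.2. If it includes a star, we are done. Otherwise it consists of odd cycles that span the vertices.

If there are several cycles, connectivity gives an edge joining two of them. Replace those two cycles by this edge and perfect matchings of the two remaining paths.

If there is one cycle, the pattern has a chord. The chord forms an odd cycle with one of its two arcs. The other arc has a positive even number of interior vertices, which can be matched along the arc. Use this shorter cycle and this matching. Both replacements preserve the total weight, which proves the claim.

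Let $e=uv$ have weight 1 in a minimum cover, and let $\pi$ be a maximum packing. Complementary slackness gives $\pi_u+\pi_v=1$. Give each attribute $x$ a domain of $\lceil(N/4n)^{\pi_x}\rceil$ values, and let every relation be the full product of its domains. The total size is at most $N$.

Insert $R_e$ last. Each of its $\Omega(N)$ tuples creates $\Omega(N^{\rho^*-1})$ matches. The other atoms give a cover of $Q/e$ of weight $\rho^*-1$. By the AGM bound, $\lambda$ tuples contain at most $\lambda^{\rho^*-1}$ of these matches.

Each insertion is thus a $K$-hard window with $K=\tilde\Omega(w^{\rho^*-1})\ge4w$. Lemma 4.1 gives cost $\tilde\Omega(NLw^{\rho^*-1})=\tilde\Omega(\Phi)$.

### H.3 Insertions: The Triangle with a Pendant Edge, and the 5-cycle

A pattern with $\rho^*\le2$ has at most four vertices. The only such pattern in the last row is the triangle $v,x,y$ with a pendant edge $uv$. For it, take $e=uv$, $f=vx$ and $g=vy$. For the 5-cycle $u,v,x,y,v'$, take $e=uv$, $f=vx$ and $g=yv'$. In both cases $\Phi=N^2$.

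Use the instance of Appendix G. The attribute $u$ shares no atom with $x$ or $y$, so at most $nU^k$ tuples involve $u$. Insert all other tuples first. In each subsequent window, insert a copy of the tuples that involve $u$, with fresh names for the values of $u$.

Each window creates a copy of $J$ on the same tuples of $R_f$ and $R_g$, and is therefore hard. There is room for $\tilde\Omega(N)$ windows, so the cost is $\tilde\Omega(N^2)$.

The statement about batches in Section 4.3 follows by using up to $z$ windows from H.2 or H.3 as batches. The initial tuples go into the first batch.

### H.4 Insertions: The Remaining Patterns

**The path with two edges.** Give the middle attribute one value. Insert $N/2$ tuples into one relation. Then insert $N/2$ tuples into the other, in $t=w/U$ equal windows. Each window creates $\Omega(N^2/t)$ matches, of which $\lambda$ tuples contain at most $\lambda^2$. The windows are $\tilde\Omega(wU)$-hard, so the cost is $\tilde\Omega(Nw)$.

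The other cases use a *dense script*. Every attribute has $\nu=\lfloor\sqrt{N/n}\rfloor$ values, and every relation is complete. One relation $R_e$, with $e=uv$, is inserted last. A window $W\subseteq[\nu]^2$ of its tuples creates $|W|\nu^{m-2}$ matches.

Given a set of at most $\lambda$ tuples, let $a_\alpha$ count its tuples outside $R_e$ that contain the $u$-value $\alpha$. Define $b_\beta$ in the same way for $v$. Each of these families sums to at most $\lambda$. If $W$ is a part from Lemma G.1, then
$$\big|\{(\alpha,\beta)\in W:\min\{a_\alpha,b_\beta\}\ge s\}\big|\le\frac{6\lambda^2}{s^2t}+\frac{20\lambda\log N}{s}. \tag{4}$$

**The triangle.** Use the partition of Lemma G.1 with $t=w/U$. At most $\lambda$ pairs of a window belong to the given set, and each lies in at most $\min\{a_\alpha,b_\beta\}$ of its triangles. By (4), the number of the window's matches that the set contains is at most
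$$\sum_{s=1}^{\lambda}\min\Big\{\lambda,\ \frac{6\lambda^2}{s^2t}+\frac{20\lambda\log N}s\Big\}=\tilde O\big(\lambda^{3/2}/\sqrt t+\lambda\big).$$
The window creates $\Omega(N^{3/2}/t)$ matches. Since $w\le\sqrt N$, its hardness is
$$\tilde\Omega\big(\min\{w^{3/2}/\sqrt t,\ w\sqrt N/t\}\big)=\tilde\Omega(w\sqrt U).$$
The $t$ hard windows cost $\tilde\Omega(Nw)$.

**The path with three edges.** Let $e$ be the middle edge, and use the partition with $t=\nu/U$. Here $a_\alpha,b_\beta\le\nu$. Put $A_s=\{\alpha:a_\alpha\ge s\}$ and $B_s=\{\beta:b_\beta\ge s\}$. By (3), the number of contained matches is at most
$$\sum_{(\alpha,\beta)\in W}a_\alpha b_\beta=\sum_{s,s'=1}^{\nu}|W\cap(A_s\times B_{s'})|\le6\lambda^2/t+20\nu\lambda\log N.$$
A window creates at least $\nu^4/(2t)$ matches, so its hardness is $\tilde\Omega(\min\{w^2,wU\})$. The $t$ hard windows cost $\tilde\Omega(N^{3/2})$.

**Four-vertex patterns containing a 4-cycle.** Let the cycle be $u,v,y,x$. Divide $[\nu]^2$ into $\nu$ perfect matchings. Cut each into windows of $U\sqrt L\le\nu$ pairs, ignoring remainders.

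A pair $(\alpha,\beta)$ lies in at most $\min\{a_\alpha b_\beta,\lambda\}\le\sqrt{\lambda a_\alpha b_\beta}$ contained matches. Since the window is a matching, Cauchy–Schwarz bounds their total by $\lambda^{3/2}$. The window creates $\Omega(NU\sqrt L)$ matches, so it is $\tilde\Omega(wU)$-hard. There are $\tilde\Omega(N/\sqrt L)$ windows, and the cost is $\tilde\Omega(N^{3/2}\sqrt w)$.

**Cycles of length $2j+1\ge7$.** Let each insertion into $R_e$ be a window. It creates $\nu^{2j-1}$ matches. One vertex and $j-1$ edges cover the remaining path, so $\lambda$ tuples contain at most $\nu\lambda^{j-1}$ of them. The hardness is $\tilde\Omega(w^{j-1})\ge4w$, and the cost is $\tilde\Omega(N^2w^{j-2})$.

### H.5 Deletions

It remains to prove the lower bound $\tilde\Omega(D\Psi)$.

If $m=3$, repeat the insertion-only script $\lfloor D/N\rfloor+1$ times, deleting everything between repetitions. Each repetition costs $\tilde\Omega(Nw)$.

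If $\delta>1$, choose $e$ with $\rho^*(Q/e)=\delta$. Give each of its attributes one value. Size the other domains by a maximum packing of $Q/e$, as in H.2, and use complete relations. Insert the single tuple of $R_e$ a total of $D+1$ times, deleting it in between.

Each insertion creates $\Omega(N^\delta)$ matches, of which $\lambda$ tuples contain at most $\lambda^\delta$. The hardness is $\tilde\Omega(w^\delta)\ge4w$, so the cost is $\tilde\Omega(DNw^{\delta-1})$.

Finally, suppose that $\delta=1$ and $m\ge4$. Then $m=4$, and the two vertices outside any edge are adjacent. The pattern is a connected union of perfect matchings, so it is the 4-cycle or the 4-clique. Neither is nested. Appendix G gives $\lfloor D/U^k\rfloor+1$ hard windows with at most $D$ deletions, and hence cost $\tilde\Omega(DN)$. ∎

## Appendix I. Proof of Theorem 4.4

Running Fetch on the whole clique after each batch, and emitting only matches that use a new tuple, costs $\tilde O(zC_0)$. The better of this and Lemma 3.5 gives each upper bound.

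For the lower bounds, use the dense script of H.4, with all relations other than $R_e$ placed in the first batch.

Suppose that $w\ll p^{k/2}$. Insert $R_e$ in $t=\min\{z,\sqrt L\}$ batches, given by Lemma G.1. Fix a set of at most $\lambda$ tuples. It contains at most $\min\{a_\alpha,b_\beta\}^{k-2}$ cliques through $(\alpha,\beta)$, since every other value must be adjacent to both. By the AGM bound for the $(k-2)$-clique, it also contains at most $\lambda^{(k-2)/2}$ of them.

Using $k\ge4$ and (4), the number of matches of a batch $W$ that the set contains is at most
$$\lambda^{(k-4)/2}\sum_{(\alpha,\beta)\in W}\min\{a_\alpha,b_\beta,\sqrt\lambda\}^2\ \le\ \lambda^{(k-4)/2}\sum_{s=1}^{\lceil\sqrt\lambda\rceil}2s\Big(\frac{6\lambda^2}{s^2t}+\frac{20\lambda\log N}s\Big).$$
Since $t\le\sqrt\lambda$, this is $\tilde O(\lambda^{k/2}/t)$. The batch creates $\Omega(N^{k/2}/t)$ matches, so its hardness is $\tilde\Omega(p^{k/2})\ge4w$. Lemma 4.1 gives cost $\tilde\Omega(C_0\min\{z,\sqrt L\})$.

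Now suppose that $w\ll p^{k/2-1}$. Use instead $\min\{z,\nu^2\}=\Omega(z)$ batches, each with one tuple of $R_e$. Each creates $\nu^{k-2}$ matches, of which $\lambda$ tuples contain at most $\lambda^{(k-2)/2}$. The hardness is $\tilde\Omega(p^{k/2-1})\ge4w$, and the cost is
$$\tilde\Omega(zLp^{k/2-1})=\tilde\Omega(C_0z/p).$$
The larger of the two lower bounds is at least half their sum. ∎
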